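\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\spca}{\textsc{spca}}
\newcommand{\clique}{\textsc{clique}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\mS}{\mathrm S}
\newcommand{\mA}{\mathrm A}
\newcommand{\mB}{\mathrm B}
\newcommand{\mC}{\mathrm C}
\newcommand{\mX}{\mathrm X}
\newcommand{\mY}{\mathrm Y}
\newcommand{\bb}{\mathbf b}
\newcommand{\ee}{\mathbf e}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\xx}{\mathbf x}
\newcommand{\yy}{\mathbf y}

\title{Polylogarithmic Inapproximability of Sparse PCA\\ from Worst-Case Clique}
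\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Unless FPT\,=\,W[1], no polynomial time algorithm approximates sparse PCA
within a factor $(\log n)^C$, for any constant $C$. This holds for positive
semidefinite matrices, and also when the sparsity is relaxed by a
polylogarithmic factor. The proof is a deterministic reduction from exact,
worst-case \clique{} that creates its own gap.
\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes data by its directions of
largest variance. Such a direction is easier to interpret when it involves
only a few of the measured variables, and \emph{sparse PCA} (\spca) asks for
the best direction of this kind. In this paper we show that even a very crude
approximation algorithm for \spca{} would find a $K$-clique in every
$N$-vertex graph that has one, in time $f(K)N^{O(1)}$ with $f$ computable.
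That is, it would imply FPT\,=\,W[1] \cite{DF95}.

Since the input in applications is a covariance matrix, we require it to be
positive semidefinite.
\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] \spca{}
\item[Input:] Positive semidefinite $\mS\in\mathbb Q^{n\times n}$; sparsity $r\ge1$.
\item[Goal:] Maximize $\vv\transp\mS\vv$ subject to $\|\vv\|_2=1$ and
$\|\vv\|_0\le r$.
\end{description}
\end{minipage}}
\end{center}
The maximum is $\opt(\mS,r)$. An $\alpha$-approximation is a feasible vector
of value at least $\alpha\,\opt(\mS,r)$.

Magdon-Ismail \cite{MI} reduced \clique{} to the version of \spca{} in which
$\mS$ is any symmetric matrix. The gap of that reduction is $1-\Theta(1/r^2)$,
which rules out an FPTAS unless P\,=\,NP. He also ruled out every constant
factor, using indefinite matrices and the average-case hardness of planted
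clique. Chan, Papailiopoulos and Rubinstein \cite{CPR} pointed out that
semidefiniteness is the main obstacle: without it, even the sign of the
optimum is NP-hard to determine. For positive semidefinite matrices they gave
an $n^{-1/3}$-approximation, proved NP-hardness of $(1-\epsilon)$-approximation
for a small constant $\epsilon$, and ruled out every constant factor under the
Small-Set Expansion Hypothesis. Planted clique also yields lower bounds in the
spiked covariance model \cite{BR13,BB19}, and a factor close to $\sqrt r$ for
the sparse spectral norm of indefinite matrices \cite{THZ}. The related $2\to4$
norm is hard to approximate under the Exponential Time Hypothesis (ETH)
\cite{BBH}.

Our assumption, FPT\,$\ne$\,W[1], concerns an exact problem in the worst case.
It follows from ETH \cite{CHKX}, and the converse is not known. The best
earlier bound we know of under this assumption is the factor $1-\epsilon$ of
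\cite{CPR}. We improve it to $(\log n)^{-C}$ for every $C$
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). We do not prove
NP-hardness of these factors, and we claim no implication between our
assumption and the planted clique or Small-Set Expansion hypotheses. The main
tool is Theorem~\ref{thm:csp}: up to an absolute constant factor, \spca{}
computes the value of any constraint system with few variables, even over
large alphabets.

\medskip\noindent{\bf Notation.}
Upright capitals are matrices, and bold letters are vectors or tuples. We
write $[k]=\{1,\ldots,k\}$, and $\log$ has base $2$. Each $\poly(\cdot)$ is a
fixed polynomial. Symbols introduced in one step of the reduction are local to
it unless they occur in the statement of its lemma. A matrix and its transpose
have the same spectral norm. Applied to column submatrices of $\mA$, this gives
\begin{equation}\label{eq:dual}
\opt(\mA\transp\mA,r)=\max_{|I|\le r}\ \max_{\|\uu\|_2=1}\
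\sum_{\omega\in I}(\mA\transp\uu)_\omega^2 .
\end{equation}

\section{Reduction from \clique{}}

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] \clique{}
\item[Input:] Simple graph $G$ on $N$ vertices; parameter $K\ge2$.
\item[Question:] Are some $K$ vertices of $G$ pairwise adjacent?
\end{description}
\end{minipage}}
\end{center}
The reduction has three steps. We pass from the graph to a constraint system,
then to a hypergraph, and finally to a covariance matrix.

A \emph{constraint system} $\Phi$ has $m$ variables, each ranging over the bit
strings of some length, and a list of $J$ constraints. A constraint consists
of a set of variables, its scope, and a table of the assignments to the scope
that it accepts. The system has \emph{width} $W$ if every variable, and every
scope in total, has at most $W$ bits. We write $\sat(\Phi)$ for the largest
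number of constraints satisfied by one assignment.

\paragraph{From a graph to a constraint system.}
This step creates the gap. It is a weak form of the Parameterized
Inapproximability Hypothesis \cite{LRSZ}, which was proved under ETH in
\cite{GLRSW}. Here the number of variables is a small power of $\log N$, rather
than a function of $K$. The ingredients are standard. We restrict a low-degree
extension to a curve \cite{ALMSS}, decompose a polynomial using a subspace
polynomial \cite{BS08}, and encode all coordinates of a vector in parallel
\cite{Lin21,GLRSW}.

\begin{lemma}\label{lem:csp}
Fix integers $c\ge9$ and $g\ge1$. Suppose that $N\ge2^{2^{cK^2}}$ and that $N$
is large enough in terms of $c,g$. Let $h$ be the least power of two with
$h^c\ge\log N$. In time $N^{O(1)}$ one can construct from $(G,K)$ a constraint
system $\Phi$ with $m\le h^8$, $J\le2^{h^5}$ and width $O(\log N)$, such that
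$\sat(\Phi)=J$ if $G$ has a $K$-clique, and $\sat(\Phi)\le(3/h)^gJ$ otherwise.
The implied constants depend only on $c,g$.
\end{lemma}

\begin{proof}
Write $h=2^a$, and let $d$ be the least power of two with $da\ge\log N$. We
have $a\ge K^2$ and $(h/2)^c<\log N\le h^c$. For large $N$ it follows that
$da\le2\log N$ and $h^8\le d\le h^c$. Let $\F$ be the field with $dh^3=2^\phi$
elements. Then $a\le\phi\le(c+3)a$, so a vector in $\F^d$ has
$d\phi=O(\log N)$ bits.

Subspaces of $\F$ are taken over $\F_2$. For a subspace $U$, the
\emph{subspace polynomial} $\prod_{u\in U}(\tau-u)$ is an $\F_2$-linear
function of $\tau$ \cite[Chapter~3]{LN}. Fix a subspace $U_0$ of size $h$, and
a decomposition $\F=U_1\oplus\cdots\oplus U_{c+3}$ with all $|U_i|\le h$. Let
$\pi$ be the subspace polynomial of a subspace of size $d$, so that
$|\pi(\F)|=h^3$.

\emph{Certificates.}
Identify the vertices of $G$ with distinct points of $U_0^d$. Let $P$ be the
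polynomial in $2d$ variables, of degree less than $h$ in each, with the
following values on $U_0^d\times U_0^d$: $P(\xx,\yy)=0$ if $\xx,\yy$ are
adjacent vertices, and $P(\xx,\yy)=1$ otherwise. Its values on all of
$\F^{2d}$ can be tabulated in time $N^{O(1)}$.

Choose $\F_2$-linearly independent $\tau_{ij}\in\F$ for $1\le i<j\le K$, and
put $Z(\tau)=\prod_{i<j}(\tau-\tau_{ij})$. Let $\lambda_{ij}$ be the subspace
polynomial of the span of all these elements except $\tau_{ij}$, scaled so
that $\lambda_{ij}(\tau_{ij})=1$. It is $\F_2$-linear and has degree
$2^{\binom K2-1}\le h/2$.

A \emph{certificate} $\mX$ consists of points $\xx_1,\ldots,\xx_K\in U_0^d$
and univariate polynomials $Q_1,\ldots,Q_d$ over $\F$ of degree less than
$h^2$. It defines
\[
\alpha(\tau)=\sum_{i<j}\lambda_{ij}(\tau)\xx_i,\qquad
\beta(\tau)=\sum_{i<j}\lambda_{ij}(\tau)\xx_j,\qquad
Q(\tau)=\sum_{k=1}^d\tau^{k-1}Q_k(\pi(\tau)),
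\]
\[
E_\mX(\tau)=P(\alpha(\tau),\beta(\tau))-Z(\tau)Q(\tau).
\]
The polynomial $P(\alpha,\beta)$ has degree less than $dh^2$, and its value at
$\tau_{ij}$ is $P(\xx_i,\xx_j)$. Every polynomial of degree less than $dh^2$
occurs as $Q$, because the products $\tau^{k-1}\pi^l$ with $k\in[d]$ and
$0\le l<h^2$ have degrees $0,\ldots,dh^2-1$.

If the $\xx_i$ form a clique, then $Z$ divides $P(\alpha,\beta)$, so some
certificate has $E_\mX=0$. If $G$ has no $K$-clique, then every certificate
has $E_\mX(\tau_{ij})=1$ for some $i<j$. Since $\deg E_\mX<2dh^2$, in this case
$E_\mX$ vanishes on at most a fraction $2/h$ of $\F$.

\emph{Variables.}
The \emph{pieces} of a certificate are the following vectors in $\F^d$:
\[
\alpha(u)\text{ and }\beta(u)\quad(u\in U_1\cup\cdots\cup U_{c+3}),\qquad
(Q_1(y),\ldots,Q_d(y))\quad(y\in\pi(\F)).
\]
There are at most $2h^3$ pieces, and we index them by $t$. If
$\tau=u_1+\cdots+u_{c+3}$ with $u_i\in U_i$, then
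$\alpha(\tau)=\sum_i\alpha(u_i)$ and $\beta(\tau)=\sum_i\beta(u_i)$. So
$E_\mX(\tau)$ can be computed from at most $2c+7$ pieces, whose indices depend
only on $\tau$.

Regard $\mX$ as a $d\times w$ matrix over $\F_2$, where
$w=Ka+h^2\phi\le h^3\phi$. Row $k$ holds the $k$th coordinates of the $\xx_i$,
in a basis of $U_0$, and the coefficients of $Q_k$. Every $d\times w$ matrix is
a certificate. Regard each piece as a $d\times\phi$ matrix over $\F_2$. Row $k$
of piece $t$ is a linear function of row $k$ of $\mX$, and this function does
not depend on $k$. Thus piece $t$ equals $\mX\mB_t$ for a known matrix $\mB_t$.

Let $\kappa=h^7$. Identify $\F_2^d$ with the polynomials of degree less than
$\kappa$ over the field of size $2^{d/\kappa}\ge2\kappa$. Evaluation at
$2\kappa$ distinct points gives matrices
$\mC_1,\ldots,\mC_{2\kappa}\in\F_2^{(d/\kappa)\times d}$. Any $\kappa$ of them,
stacked, form an invertible matrix.

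The system $\Phi$ has a variable $\mY_t\in\F_2^{d\times\phi}$ for each piece,
with intended value $\mX\mB_t$. It also has a variable
$\mY'_s\in\F_2^{(d/\kappa)\times w}$ for each $s\in[2\kappa]$, with intended
value $\mC_s\mX$. Say that $t$ \emph{agrees} with $s$ if
$\mC_s\mY_t=\mY'_s\mB_t$.

\emph{Constraints.}
There is one constraint for each
$(\tau_1,\ldots,\tau_g,s_1,\ldots,s_{h^4})\in\F^g\times[2\kappa]^{h^4}$. It
reads the $\mY_t$ needed to compute $E_\mX(\tau_1),\ldots,E_\mX(\tau_g)$, and
all the $\mY'_{s_i}$. It accepts if the $g$ computed values are zero and every
$t$ that it reads agrees with every $s_i$. The width is at most
\[
g(2c+7)d\phi+h^4dw/\kappa\le(g(2c+7)+1)\,d\phi=O(\log N).
\]
Also $m\le2h^3+2h^7\le h^8$ and $J=(dh^3)^g(2h^7)^{h^4}\le2^{h^5}\le N$. So all
the tables can be written in time $N^{O(1)}$. If $G$ has a $K$-clique, the
intended values for a certificate with $E_\mX=0$ satisfy every constraint.

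Suppose $G$ has no $K$-clique, and fix any assignment. Call $t$ \emph{good} if
it disagrees with at most a fraction $1/(4h^3)$ of the indices $s$. At least
half of the $2\kappa$ indices agree with every good $t$. Take $\kappa$ of them,
and let $\mX$ be the solution of $\mC_s\mX=\mY'_s$ for these $s$. For good $t$
and these $s$ we have $\mC_s\mY_t=\mC_s\mX\mB_t$, and hence $\mY_t=\mX\mB_t$.

A constraint that reads only good pieces therefore accepts only if all its
$\tau_i$ are roots of $E_\mX$. This accounts for at most $(2/h)^gJ$ satisfied
constraints. If $\tau_1,\ldots,\tau_g$ call for a piece that is not good, then
at most a fraction $(1-1/(4h^3))^{h^4}\le e^{-h/4}$ of the choices of the $s_i$
lead to acceptance. Finally, $(2/h)^g+e^{-h/4}\le(3/h)^g$ for large $h$.
\end{proof}

\paragraph{From a constraint system to a hypergraph.}
A \emph{hypergraph} is a set $H\subseteq V^D$ of tuples, called edges. For
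$A\subseteq V$ let $H[A]=H\cap A^D$. For positive integers $T,L$, define
\[
\psi=\max_{|A|\le T}|H[A]|,\qquad
\Psi=\max_{A\subseteq V}\ |H[A]|\,e^{(T-|A|)/L}.
\]
Thus $\psi\le\Psi$. The first quantity has a fixed budget of $T$ vertices,
while the second charges a price for each vertex. The last step will produce
an \spca{} instance whose normalized value lies between $\psi$ and $O(\Psi)$,
so we need a hypergraph in which the two are close.

The difficulty is that a set $A$ could spend its whole budget on many values
for a few variables. To prevent this, we append to each edge many arbitrary
vertices belonging to every variable. Unbalanced sets then contain few edges.

\begin{lemma}\label{lem:hyp}
Let $\Phi$ have width $W$ and $\sat(\Phi)\ge1$, and let
$\mu\ge\max(2,m,\log J)$ be an integer. In time $2^{O(W)+\poly(\mu)}$ one can
construct $H\subseteq V^D$ and positive integers $T,L,Y$, with
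$D,T,L\le\poly(\mu)$, such that
\[
Y\sat(\Phi)\le\psi\le\Psi\le2Y\sat(\Phi).
\]
\end{lemma}

\begin{proof}
Set
\[
R=40\mu,\quad k=Rm,\quad \ell=24k^3,\quad L=\ell/R,\quad T=m\ell+2,\quad Y=\ell^k .
\]
Let $\F$ be the smallest binary field with at least $\max(\ell,2^{W/k})$
elements. Encode the values of each variable by distinct polynomials of degree
less than $k$ over $\F$, evaluated at $\ell$ fixed points. A value of variable
$t$ becomes an $\ell$-element subset of the block
$V_t=\{t\}\times[\ell]\times\F$, which we call a \emph{codeword}. Distinct
codewords share fewer than $k$ vertices.

Let $V=\{0,1\}\cup V_1\cup\cdots\cup V_m$ and $D=\mu+m\ell+k$. An edge is
specified by a constraint, an assignment that it accepts, and an arbitrary
tuple in $V_t^R$ for each $t\in[m]$. The edge lists, in order:
\begin{itemize}\itemsep0pt
\item the index of the constraint, as $\mu$ bits;
\item for each $t$, the codeword assigned to $t$ if $t$ is in the scope, and
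$\ell$ zeros otherwise;
\item the $m$ arbitrary tuples.
\end{itemize}
Different specifications give different edges. We have
$|H|\le J2^W(\ell|\F|)^k\le2^{2W+\poly(\mu)}$, which gives the running time.
The codewords of an optimal assignment, together with $\{0,1\}$, make up $T$
vertices that contain $Y\sat(\Phi)$ edges. This is the lower bound.

For the upper bound, fix $A\subseteq V$. Let $|A\cap V_t|=x_t\ell$, and let
$\nu_t$ be the number of codewords inside $A\cap V_t$. We claim that
\begin{equation}\label{eq:list}
\nu_t\le e^{x_t},\qquad\text{and}\qquad \nu_t\le1\ \text{ if }x_t<3/2 .
\end{equation}
As in the Johnson bound, any $s\le12k^2$ codewords cover at least
$s\ell-s^2k/2\ge3s\ell/4$ vertices. Taking $s=2$ proves the second assertion.
If $\nu_t\le12k^2$, we get $\nu_t\le4x_t/3\le e^{x_t}$. Otherwise $x_t\ge9k^2$,
so $\ell\le x_t^2$ and $3k\le\sqrt{x_t}$. A codeword is determined by its first
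$k$ vertices, so $\nu_t\le(x_t\ell)^k\le x_t^{3k}\le e^{x_t}$, using
$\ln x\le\sqrt x$. This proves \eqref{eq:list}.

Let $\nu$ count the pairs of a constraint and an accepted assignment whose
codewords all lie in $A$. Then $|H[A]|\le\nu\prod_t(x_t\ell)^R$. Since
$|A|\ge\ell\sum_tx_t$ and $e^{2/L}\le2$,
\begin{equation}\label{eq:balance}
|H[A]|\,e^{(T-|A|)/L}\le2Y\nu\prod_{t=1}^m\bigl(x_te^{1-x_t}\bigr)^R .
\end{equation}
We have $xe^{1-x}\le1$ for all $x\ge0$, and $xe^{1-x}\le e^{-x/20}$ for
$x\ge3/2$. Let $I=\{t:x_t\ge3/2\}$.

If $I$ is empty, then $A$ contains at most one value for each variable. So
$\nu\le\sat(\Phi)$, and \eqref{eq:balance} is at most $2Y\sat(\Phi)$. If $I$ is
not empty, then $\nu\le J\prod_{t\in I}e^{x_t}$ by \eqref{eq:list}, and
\eqref{eq:balance} is at most
\[
2Y\,2^\mu\prod_{t\in I}e^{(1-2\mu)x_t}\le2Y\le2Y\sat(\Phi).\qedhere
\]
\end{proof}

\paragraph{From a hypergraph to a covariance matrix.}
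The data matrix will have one row for each edge. A column switches on a sparse
random set of vertices, gives them random phases, and records the product
along each edge. Columns that switch on all of a set $A$, with trivial phases,
have a common component of squared length $|H[A]|$. We show that no other
collection of columns does much better.

The high moments are bounded by Rudin's method of counting representations
\cite{Rud}. Blei and Janson \cite{BJ04} likewise relate the tails of a
Rademacher chaos to the density of its index set. To keep the number of
columns small we hash the vertices into buckets with random signs, as in
\cite{CCF,MZ13}.

We use three standard facts.
\begin{itemize}\itemsep0pt
\item Polynomials of degree less than $k$ over a binary field give $s$ uniform
$b$-bit strings that are $k$-wise independent, from a uniform sample space of
size at most $(2\max(s,2^b))^k$.
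\item A family of $s$ random signs is \emph{$\epsilon$-biased} if the product
of every nonempty subfamily has mean at most $\epsilon$ in absolute value. A
uniform sample space for such a family can be listed in time
$\poly(s/\epsilon)$ \cite{NN93}.
\item A real multilinear polynomial $F$ of degree $D$ in independent uniform
signs satisfies $\E F^4\le9^D(\E F^2)^2$ \cite{Bon}.
\end{itemize}

\begin{lemma}\label{lem:cov}
Given a nonempty $H\subseteq V^D$ and positive integers $T,L$ with $\psi\ge1$,
one can construct an \spca{} instance $(\mS,r)$, deterministically in time
$\poly(|H|,|V|)\,2^{\poly(D,T,L)}$, such that
\[
r\psi\le\opt(\mS,r)\le68\,r\Psi .
\]
\end{lemma}

\begin{proof}
\emph{Parameters.}
Let $\theta=e^{-1/L}$ and $T_0=2T+4D^2L^2$. For $j>T_0$ we have
$j\ge T+DL\sqrt j\ge T+DL\ln j$. Hence
\begin{equation}\label{eq:large}
\theta^jj^D\le\theta^T\qquad(j>T_0).
\end{equation}
Let $p$ be the least power of two that is at least $\max(256,2T_0,(DT)^2)$. Let
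$\rho$ be a power of $1/2$ with $\theta^p/4\le\rho\le\theta^p$. Put
\[
\delta=\tfrac12\rho^T(4p)^{-DT},\qquad
\gamma=T_0^{-3D}16^{-T-1},\qquad
\tau=\tfrac12\gamma\delta\,10^{-D},
\]
and let $B$ be the least power of two that is at least $10^D\tau^{-6}$. Both
$p$ and $\log B$ are at most $\poly(D,T,L)$. Since $DT\le\sqrt p$ and
$\log(16p)\le\sqrt p$,
\begin{equation}\label{eq:delta}
\delta^{-1}\le2\,\theta^{-pT}(16p)^{DT}\le(4\theta^{-T})^p .
\end{equation}

\emph{Construction.}
Let $\Omega$ be the product of three uniform sample spaces, which supply:
\begin{enumerate}\itemsep0pt
\item a pairwise independent map $\eta:V\to[B]$ from vertices to
\emph{buckets};
\item $\epsilon$-biased signs $\sigma_i(w)$ for $(i,w)\in[D]\times V$, where
$\epsilon=1/(B|H|^2)$;
\item $2pD$-wise independent vectors $(\xi(b),\zeta_1(b),\ldots,\zeta_D(b))$
for $b\in[B]$. Within each vector the coordinates are independent,
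$\xi(b)\in\{0,1\}$ has mean $\rho$, and each $\zeta_i(b)$ is a uniform $2p$-th
root of unity.
\end{enumerate}
For $\bb=(b_1,\ldots,b_D)\in[B]^D$ and $\ee=(w_1,\ldots,w_D)\in H$, define
\[
y_\bb=\prod_{i=1}^D\xi(b_i)\zeta_i(b_i),\qquad
\sigma_\ee=\prod_{i=1}^D\sigma_i(w_i),\qquad
z_\ee=\sigma_\ee\,y_{\eta(\ee)},
\]
where $\eta$ acts on each entry of $\ee$. Let $\mA$ have rows indexed by $H$
and columns by $\Omega$. Its entry $\mA_{\ee,\omega}$ is a rational number with
$O(\log(2|H|))$ bits that is within $1/|H|$ of $\mathrm{Re}\,z_\ee(\omega)$,
and is exactly $1$ when $z_\ee(\omega)=1$. Output
\[
\mS=\mA\transp\mA,\qquad r=\lceil\delta|\Omega|\rceil .
\]
The running time follows from the first two facts above.

\emph{Lower bound.}
Let $|A|\le T$ and $|H[A]|=\psi$. Consider the event that $\sigma_i(w)$,
$\xi(\eta(w))$ and $\zeta_i(\eta(w))$ equal $1$ for all $w\in A$ and $i\in[D]$.
Its probability is at least
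\[
(2^{-DT}-\epsilon)\,\rho^T(2p)^{-DT}\ge\delta ,
\]
so it contains at least $r$ points $\omega$. Let $\uu$ be the normalized
indicator of $H[A]$. At each of these points $(\mA\transp\uu)_\omega^2=\psi$,
and \eqref{eq:dual} gives $\opt(\mS,r)\ge r\psi$.

\emph{A moment inequality.}
Let $\mathcal B\subseteq[B]^D$ and let $c_\bb$ be fixed real coefficients. For
a sequence $\bb_1,\ldots,\bb_p$, write $U$ for the set of buckets that occur in
it. We claim that
\begin{equation}\label{eq:moment}
\E\Bigl|\sum_{\bb\in\mathcal B}c_\bb y_\bb\Bigr|^{2p}\le
\sum_{\bb_1,\ldots,\bb_p\in\mathcal B}
\bigl(\theta^{|U|}\,|\mathcal B\cap U^D|\bigr)^p\,
c_{\bb_1}^2\cdots c_{\bb_p}^2 .
\end{equation}
Each term in the expansion of the left side involves at most $2pD$ buckets, so
we may treat the buckets as fully independent. Expand $(\sum c_\bb y_\bb)^p$
and group the sequences by their \emph{profile}. The profile records, for each
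$(i,b)$, how many of the $p$ tuples have $i$th entry $b$.

Sequences with the same profile have the same $U$ and the same product
$y_{\bb_1}\cdots y_{\bb_p}$. The mean squared modulus of this product is
$\rho^{|U|}\le\theta^{p|U|}$. Products with different profiles are orthogonal,
because the exponents of some $\zeta_i(b)$ differ by a number between $1$ and
$p$. At most $|\mathcal B\cap U^D|^p$ sequences share a profile. The
Cauchy--Schwarz inequality within each group now gives \eqref{eq:moment}.

\emph{Hashing rarely fails.}
For the upper bound, fix a unit vector $\uu\in\R^H$ and let
$f=\sum_\ee u_\ee z_\ee$. Call $\ee$ \emph{heavy} if $|u_\ee|\ge\tau$, and
\emph{light} otherwise. Write $f=f'+f''$ for the heavy and light parts. The set
$V'$ of vertices in heavy edges has size at most $D/\tau^2$. The light part is
\[
f''=\sum_{\bb\in[B]^D}c_\bb y_\bb,\qquad\text{where}\quad
c_\bb=\sum_{\ee\text{ light},\ \eta(\ee)=\bb}\sigma_\ee u_\ee .
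\]
Let $\mathcal G$ be the event that
\[
\eta\text{ is injective on }V',\qquad
\sum_\bb c_\bb^2\le2,\qquad \max_\bb c_\bb^2\le\gamma .
\]
It depends only on $\eta$ and $\sigma$.

Call a quadruple of edges \emph{paired} if every sign $\sigma_i(w)$ occurs an
even number of times in $\sigma_{\ee_1}\sigma_{\ee_2}\sigma_{\ee_3}\sigma_{\ee_4}$.
The sum of $|u_{\ee_1}u_{\ee_2}u_{\ee_3}u_{\ee_4}|$ over paired quadruples is
the fourth moment of $\sum|u_\ee|\sigma_\ee$ under independent uniform signs,
so it is at most $9^D$. For any other quadruple the product of signs has mean
at most $\epsilon$ in absolute value. As
$\epsilon\|\uu\|_1^4\le\epsilon|H|^2\le1$, we obtain
\[
\sum_{\ee_1,\ldots,\ee_4}|u_{\ee_1}u_{\ee_2}u_{\ee_3}u_{\ee_4}|\,
\bigl|\E\,\sigma_{\ee_1}\sigma_{\ee_2}\sigma_{\ee_3}\sigma_{\ee_4}\bigr|
\le9^D+1\le10^D .
\]
The signs are independent of everything else, and two distinct edges have the
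same image under $\eta$ with probability at most $1/B$. Expanding into
quadruples therefore gives
\[
\E|f|^4\le10^D,\qquad
\E\Bigl(\sum_\bb c_\bb^2-\sum_{\ee\text{ light}}u_\ee^2\Bigr)^2\le\frac{10^D}B,
\qquad
\E\sum_\bb c_\bb^4\le\tau^2+\frac{10^D}B .
\]
In the second bound, every term requires a collision of distinct edges. The
same is true in the third, except for the terms with four equal edges, which
sum to at most $\tau^2$. A union bound and Markov's inequality give
\[
\Pr[\mathcal G^c]\le\frac{D^2}{\tau^4B}+\frac{10^D}B+
\frac{\tau^2+10^D/B}{\gamma^2}\le\frac{4\tau^2}{\gamma^2}=\delta^2\,10^{-2D}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E\bigl[|f|^2\mathbf 1_{\mathcal G^c}\bigr]\le\delta .
\end{equation}

\emph{The heavy part.}
Fix $\eta,\sigma$ in $\mathcal G$, so that only the bucket variables are
random. Apply \eqref{eq:moment} to $f'$, with $\mathcal B$ the image of the
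heavy edges. Since $\eta$ is injective on $V'$, the coefficients are the
numbers $\pm u_\ee$, and their squares sum to at most $1$. Each $U$ is the
image of a set $A\subseteq V'$ with $|A|=|U|$ and
$|\mathcal B\cap U^D|\le|H[A]|$. By the definition of $\Psi$, we have
$\theta^{|A|}|H[A]|\le\theta^T\Psi$. Hence
\[
\E\bigl[|f'|^{2p}\mid\eta,\sigma\bigr]\le(\theta^T\Psi)^p .
\]

\emph{The light part.}
Apply \eqref{eq:moment} to $f''$, with $\mathcal B=[B]^D$. By \eqref{eq:large},
the sequences with $|U|>T_0$ contribute at most $(2\theta^T)^p$.

In a sequence with $|U|\le T_0$, at most $T_0\le p/2$ positions introduce a new
bucket. There are at most $2^p$ choices for the set of these positions. Fix
one, and sum $c_{\bb_1}^2\cdots c_{\bb_p}^2$ over $\bb_p$, then $\bb_{p-1}$,
and so on. A position that introduces a new bucket contributes a factor at most
$2$. Any other position has at most $T_0^D$ options once the earlier tuples are
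fixed, so it contributes at most $T_0^D\gamma\le1$. The contribution of these
sequences to \eqref{eq:moment} is thus at most
\[
T_0^{Dp}\cdot4^p\,(T_0^D\gamma)^{p/2}=4^{-Tp}\le\theta^{Tp}.
\]
It follows that $\E[|f''|^{2p}\mid\eta,\sigma]\le(3\theta^T)^p$.

\emph{Upper bound.}
Since $\Psi\ge1$, Minkowski's inequality gives
\begin{equation}\label{eq:good}
\bigl(\E[|f|^{2p}\mathbf 1_{\mathcal G}]\bigr)^{1/p}
\le\theta^T(\sqrt\Psi+\sqrt3)^2\le8\theta^T\Psi .
\end{equation}
Let $I\subseteq\Omega$ have $r$ points, so that $\Pr[I]\ge\delta$. By Jensen's
inequality together with \eqref{eq:delta}, \eqref{eq:bad} and \eqref{eq:good},
\[
\frac1r\sum_{\omega\in I}|f(\omega)|^2\le
\bigl(\delta^{-1}\E[|f|^{2p}\mathbf 1_{\mathcal G}]\bigr)^{1/p}
+\delta^{-1}\E[|f|^2\mathbf 1_{\mathcal G^c}]\le32\Psi+1 .
\]
The rounding error in $(\mA\transp\uu)_\omega$ is at most $\|\uu\|_1/|H|\le1$,
so $(\mA\transp\uu)_\omega^2\le2|f(\omega)|^2+2$. The sum in \eqref{eq:dual} is
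therefore at most $r(64\Psi+4)\le68r\Psi$, for every $\uu$ and every $I$.
\end{proof}

\section{Inapproximability of \spca}

Apply Lemma~\ref{lem:cov} to the hypergraph of Lemma~\ref{lem:hyp}, and put
$M_0=rY$. The result is a reduction that preserves approximation up to an
absolute constant.

\begin{theorem}[Constraint systems reduce to \spca]\label{thm:csp}
There is an absolute integer constant $c_0\ge1$ with the following property.
Let $\Phi$ have $m$ variables, $J$ constraints, width $W$ and $\sat(\Phi)\ge1$.
Let $\mu\ge\max(2,m,\log J)$ be an integer. In deterministic time
$2^{O(W+\mu^{c_0})}$ one can construct an \spca{} instance $(\mS,r)$ and an
integer $M_0\ge1$ such that
\[
M_0\,\sat(\Phi)\le\opt(\mS,r)\le136\,M_0\,\sat(\Phi).
\]
\end{theorem}

The systems of Lemma~\ref{lem:csp} have so few variables that this running time
is polynomial in $N$. This gives our main theorem.

\begin{theorem}[A polylogarithmic gap from exact \clique]\label{thm:main}
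For every integer $C\ge1$ there are a computable function $f$ and a
deterministic algorithm that maps $(G,K)$, in time $f(K)N^{O(1)}$, to a
positive semidefinite $\mS\in\mathbb Q^{n\times n}$ and positive integers $r,M$
such that:
\begin{enumerate}\itemsep0pt
\item if $G$ has a $K$-clique, then $\opt(\mS,r)\ge M$;
\item if $G$ has no $K$-clique, then $\opt(\mS,r)<M/(\log n)^C$.
\end{enumerate}
The exponent in the running time depends only on $C$.
\end{theorem}

\begin{proof}
Take $c=9c_0$ and $g=cC+1$. Add isolated vertices to $G$ until
$N\ge2^{2^{cK^2}}$ and $N$ exceeds a sufficiently large constant depending on
$C$. This does not change the answer, and it is the only source of the factor
$f(K)$.

Construct $\Phi$ by Lemma~\ref{lem:csp}. If all its tables are empty, then $G$
has no $K$-clique, and we output the $2\times2$ zero matrix with $r=M=1$.
Otherwise apply Theorem~\ref{thm:csp} with $\mu=h^8$, and set $M=M_0J$. We have
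$W=O(\log N)$ and $\mu^{c_0}=h^{8c_0}\le(h/2)^c<\log N$. So the running time
and the dimension $n$ are $N^{O(1)}$. In particular, $\log n\le c_1h^c$ for a
constant $c_1$ that depends only on $C$.

If $G$ has a $K$-clique, then $\sat(\Phi)=J$ and $\opt(\mS,r)\ge M$. Otherwise
\[
\opt(\mS,r)\le136\Bigl(\frac3h\Bigr)^gM
\le\frac{136\cdot3^gc_1^C}{h}\cdot\frac{M}{(\log n)^C}
<\frac{M}{(\log n)^C},
\]
because the padding makes $h$ larger than the constant $136\cdot3^gc_1^C$.
\end{proof}

\begin{corollary}[No polylogarithmic approximation for \spca]\label{cor:main}
Unless {\rm FPT\,=\,W[1]}, for every constant $C$ there is no polynomial time
$(\log n)^{-C}$-approximation algorithm for \spca{} on positive semidefinite
matrices. This remains true if the algorithm may use
$r\lfloor(\log n)^C\rfloor$ non-zero entries, while its value is still compared
with $\opt(\mS,r)$.
\end{corollary}

\begin{proof}
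We may assume that $C$ is a positive integer. Let
$s=\lfloor(\log n)^C\rfloor$. Splitting the set $I$ in \eqref{eq:dual} into $s$
parts shows that $\opt(\mS,sr)\le s\,\opt(\mS,r)$. Run the supposed algorithm on
the instance given by Theorem~\ref{thm:main} with exponent $2C$. If $G$ has a
$K$-clique, the returned vector has value at least $M/(\log n)^C$. If not, its
value is at most $s\,\opt(\mS,r)<M/(\log n)^C$. This decides \clique{} in time
$f(K)N^{O(1)}$ for a computable $f$. Since \clique{} is W[1]-complete
\cite{DF95}, it follows that FPT\,=\,W[1].
\end{proof}

\end{document}
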